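# How Long Transformers Take to Learn Even Pairs and Parity Check: Sharp Training Times and the Cost of Data Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Liang and Yang (2025) give two ways to make a one-layer transformer check parity. The first trains on the even pairs language and uses a truncated chain of thought (CoT) at inference. The second trains on CoT steps under teacher forcing, with even pairs data mixed in. Their convergence bounds for the two have the same form. We show that the true training times are polynomially far apart.

Let $\lambda$ be the softmax scaling factor, assumed large, and measure time as the step size times the number of gradient steps. The even pairs loss at length $L$ becomes small at time $\Theta(\lambda(\log\lambda+\sqrt L))$. The teacher-forced loss needs time $\Omega(\lambda^{3/2}/\sqrt{\log\lambda})$. More generally, its optimal training time over initializations of norm at most $R$ is $\Theta(\lambda^2/R)$, for $R$ between $\lambda^{1/2}$ and $\lambda^{2/3}$ up to logarithmic factors at the endpoints. The obstruction comes from the mixed-in data, which forces the margin of most CoT steps to be cubic in the parameters.

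## 1 Introduction

Regular languages are a convenient setting in which to ask how attention is learned. Huang, Liang and Yang (2025), henceforth HLY, analyze the joint training of an attention layer and a linear layer on two of them. **Even pairs** asks whether the first and last letters of a binary string agree. **Parity check** asks whether a letter occurs an even number of times. HLY observe that an even pairs model computes parity when iterated on a sliding window. They also train on the CoT steps directly, adding short even pairs strings because the gradient otherwise vanishes at zero.

For both objectives, their Theorems 4.5 and 5.3 bound the loss by $O(N\|u^*\|^2/(\eta\sqrt t))$ while $\eta t=O(\lambda^{2/3}/N)$. Here $N$ is the maximum length, $\eta$ is the step size, and $u^*$ is a max-margin vector whose norm is not estimated. This leaves open how long training takes and whether the two approaches cost the same.

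We make three contributions.

First, we determine the training time for even pairs up to constant factors, in both $\lambda$ and the string length (Theorem 4.1). For large $\lambda$, the loss at every length $L\ge2$ is still at chance level when the time window of HLY closes.

Second, we prove a polynomially larger lower bound for teacher forcing, valid for every initialization in a large ball (Theorem 5.1). An explicit initialization attains it up to a constant factor (Theorem 5.3).

Third, we trace this lower bound to the regularizer. From one and the same initialization, the CoT loss is learned in time $o(\lambda)$, while the mixed loss needs time at least $\lambda^{3/2-o(1)}$ (Proposition 5.4).

## 2 Related Work

**Learning regular languages with transformers.** HLY is the closest work. We use its model, its objectives and its symmetry reduction. Han and Ghoshdastidar (2026) prove that certain layerwise schedules fail on an occurrence language while a three-phase schedule succeeds, and they test such schedules on even pairs. Their impossibility results concern which layers are trained and in what order. Ours concern the duration of joint training.

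**Training with CoT.** Kim and Suzuki (2025) and Wen et al. (2025) prove that CoT supervision makes parity efficiently learnable. We compare two methods that both use CoT at inference.

**Plateaus in attention models.** Zucchet et al. (2025) estimate the plateau of a sparse attention task by linearizing at initialization, and Phase 1 of our even pairs analysis uses the same idea. Varre et al. (2026) study the long-time polarization of a jointly trained value–softmax model. Vashisht and Ramaswamy (2026) study the relative speed of the two layers. To our knowledge, the $\sqrt L$ law and the exponent $3/2$ are new. Both arise from interactions between lengths.

**Optimization tools.** We borrow the balancing of layers from Saxe et al. (2014) and Du et al. (2018). We bound path lengths by gradient inequalities, following Łojasiewicz (1963), and by the "improve or localize" principle of Jin et al. (2018). The alternating signs in Theorem 5.3 are the usual way to make a tridiagonal competitive system cooperative (Smillie, 1984).

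## 3 Problem Formulation

**Notations.** Norms are Euclidean or Frobenius. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations up to constant factors, and $o(1)$ refers to $\lambda\to\infty$. Letters are $\pm1$. Our $N$ and $n$ are the $L_{\max}$ and $L_0$ of HLY.

**Comparison tasks.** Choose a position $\pi(L)<L$ for each $2\le L\le N$. The string $w_1\cdots w_L$ has label $y=w_{\pi(L)}w_L$, and strings of length one have label $1$. A length $L\ge2$ is *easy* if $\pi(L)\le2$ and *hard* otherwise.

**Even pairs.** This is the task $\pi\equiv1$.

**Parity check.** For $n$-bit inputs, the mixed objective of HLY is the task with $N=2n-1$ and $\pi(L)=\max\{1,L-n+1\}$. Lengths $L\ge n$ form the CoT loss, and shorter lengths form the regularizer. There are $n-2$ hard lengths.

**One-layer transformer.** The embeddings $E_\ell^w$ form an orthonormal basis of $\mathbb R^{2N}$. For a given string, put $e_\ell=E_\ell^{w_\ell}$. With $\theta=(u,W)$, the output is
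$$f=\sum_{\ell=1}^L\varphi_\ell\langle u,e_\ell\rangle,\qquad \varphi=\operatorname{softmax}\big((e_\ell^\top We_L/\lambda)_{\ell\le L}\big).$$
We call $\langle u,e_\ell\rangle$ a token score and $e_\ell^\top We_L$ an attention score. Two kinds of unit direction will recur:
$$z=\frac12\sum_w(E_1^w-E_2^w),\qquad A_L=\frac12\sum_{w,w'}ww'\,E_{\pi(L)}^w(E_L^{w'})^\top .$$
The corresponding coordinates are $x=\langle u,z\rangle$ and $\alpha_L=\langle W,A_L\rangle$.

**Learning objective.** Let $\mathbb E_L$ denote the average over strings of length $L$, and let $J(m)=\log(1+e^{-m})$. The loss and the updates are
$$\mathcal L=\sum_{L=1}^N\mathcal L_L,\qquad \mathcal L_L=\mathbb E_LJ(yf),\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),$$
for any $0<\eta\le1/(6N)$. *Time* means $\eta t$. Chance level for $\mathcal L_L$ is $\log2$.

**Initialization.** Call $\theta$ *symmetric* if two conditions hold. The token score $u_\ell=\langle u,E_\ell^w\rangle$ does not depend on $w$. At each length $L\ge2$, the attention score of position $\pi(L)$ depends only on $y$, and the other attention scores do not depend on the string.

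HLY start at zero and multiply the step size of $W$ by $\lambda$ for the first $O(1/(\eta N))$ steps. Since $\|\nabla_u\mathcal L\|\le N$ and $\lambda\|\nabla_W\mathcal L\|\le2N\|u\|$, this warm-up ends at a point of norm $O(1)$. That point is symmetric by Lemma A.3. Taking it as $\theta_0$ includes their algorithm in Theorems 4.1 and 5.1.

## 4 Even Pairs Problem

**Key challenge.** All lengths share the linear layer. The speed at which one length is learned therefore depends on how many others are being learned at that moment.

**Theorem 4.1 (Training time of even pairs).** *There is an absolute constant $C_*$ with the following property. Given $B\ge0$ and $0<\varepsilon<1/3$, there are $c,C,\lambda_0>0$ such that the bounds below hold whenever $\lambda\ge\max\{\lambda_0,N^{C_*}\}$ and $\theta_0$ is symmetric with $\|\theta_0\|\le B$. For $2\le L\le N$, put $T_L=\lambda(\log\lambda+\sqrt L)$. Then:*

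1. *$\mathcal L_L(\theta_t)\ge\log2-\varepsilon$ for $\eta t\le cT_L$.*
2. *$\mathcal L_L(\theta_t)\le\varepsilon$ for $CT_L\le\eta t\le\lambda N\log^2\lambda$. At these times every string of length $L$ is classified correctly.*

The proof, in Appendix B, has two phases. **(a)** Strings of length one excite an unstable mode that couples $x$ to the $\alpha_L$. This mode grows at rate $\Theta(1/\lambda)$, giving a plateau of duration $\Theta(\lambda\log\lambda)$. **(b)** Lengths are then learned from short to long. Each enlarges $x$ and so accelerates the longer ones. Once $\eta t\gg\lambda\log\lambda$, the longest learned length grows like $(\eta t/\lambda)^2$ until it reaches $N$.

HLY infer from their Theorem 4.5 that a large $\lambda$ yields an arbitrarily small loss by time $O(\lambda^{2/3})$. Part 1 rules this out. The inference treats $\|u^*\|$ as a constant, but attention is within $O(1/\lambda)$ of uniform after the warm-up, so $\|u^*\|$ grows at least linearly in $\lambda$.

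## 5 Parity Check Problem

In this section the task and $\varepsilon\in(0,1/3)$ are fixed, constants may depend on them, and $\lambda$ is sufficiently large. Proofs are in Appendix C.

### 5.1 Approach 1: Truncated CoT

The inference procedure of HLY appends the even pairs prediction and deletes the first letter, $n-1$ times. If every prediction is correct, the last one is $w_1w_2\cdots w_n$, the parity. By Theorem 4.1, training time $O(\lambda\log\lambda)$ makes every step correct and brings its loss below $\varepsilon$.

### 5.2 Approach 2: A Lower Bound for Teacher Forcing

**Theorem 5.1 (Lower bound).** *Consider a comparison task with $H\ge1$ hard lengths. There is $c>0$ such that, if $\sqrt{\lambda\log\lambda}\le R\le\lambda^{2/3}/\log\lambda$ and $\|\theta_0\|\le R$, then*
$$\mathcal L(\theta_t)\ge H\log2-O(R^3/\lambda^2)\qquad\text{for all }\eta t\le c\lambda^2/R.$$
*If also $\mathcal L(\theta_0)\le\log\lambda$, then throughout this period every hard length has mean margin $\mathbb E_L[yf]=O(R^3/\lambda^2)$ and loss at least $\log2-O(R^3/\lambda^2)$.*

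No symmetry is assumed. Taking $R=\sqrt{\lambda\log\lambda}$ separates the two approaches.

**Corollary 5.2 (Separation).** *Fix $n\ge4$ and run the algorithm of HLY from zero. Approach 1 reaches loss $\varepsilon$ on every CoT step in time $O(\lambda\log\lambda)$. Under Approach 2, every CoT step after the second has loss at least $\log2-o(1)$ until time $\Omega(\lambda^{3/2}/\sqrt{\log\lambda})$.*

The mechanism has three parts. **(a)** Attention is nearly uniform, and every length $L\ge2$ has balanced labels. Each prefix sum $u_1+\dots+u_L$ must therefore stay small, which leaves only the direction $z$ free. **(b)** An easy length can use $z$ directly, with a margin of order $x\alpha_L/\lambda$. **(c)** A hard length needs a large score on a later token. Shorter strings must cancel that score by moving attention between tokens 1 and 2. A change $\omega$ in attention score cancels about $x\omega/\lambda$, so the hard margin has order $x\omega\alpha_L/\lambda^2$. On these lengths the model behaves like a linear network of depth three.

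### 5.3 Sharpness and the Role of the Regularizer

**Theorem 5.3 (Matching upper bound).** *Consider the parity task with $n\ge3$, and let $\sqrt\lambda\log^2\lambda\le R\le\lambda^{2/3}/\log\lambda$. Initialize at*
$$u_0=Rz,\qquad W_0=R\sum_{L=2}^N(-1)^{\pi(L)+1}A_L .$$
*This point has norm $\sqrt N R$ and outputs zero on every string of hard length. Gradient descent reaches $\mathcal L\le\varepsilon$ in time $O(\lambda^2/R)$.*

Theorem 5.1 is therefore sharp up to a constant factor on nearly its whole range. Without the regularizer, the lower bound fails.

**Proposition 5.4 (Cost of data mixing).** *Let $n\ge3$ and $R=\sqrt{\lambda\log\lambda}$. Start from $W=0$ and the token scores $u_1=\dots=u_{n-1}=R$, $u_n=-(n-1)R$, and $u_\ell=0$ for $\ell>n$. Gradient descent on the CoT loss $\sum_{L\ge n}\mathcal L_L$ reaches $\varepsilon$ in time $O(\lambda/\log\lambda)$. On the mixed loss $\mathcal L$, it needs time $\Omega(\lambda^{3/2}/\sqrt{\log\lambda})$.*

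## 6 Conclusion

For large $\lambda$, we have determined the training time of even pairs and the optimal tradeoff between initialization norm and training time for teacher-forced parity. Training on even pairs and reusing the model is polynomially faster than the mixed training of HLY.

Three questions remain. From exactly zero we prove only a lower bound for Approach 2, and convergence from that point is open. Our lower bounds concern loss and margin, so they do not exclude correct signs with vanishing margins. Finally, our results do not cover the small values of $\lambda$ used in the experiments of HLY.

## A Auxiliary Lemmas and Equations

Throughout, $\|\theta\|\le\rho\le\lambda^{4/5}$ and $\delta=\rho/\lambda$, and $\lambda$ exceeds a large fixed power of $N$. Implied constants in this appendix are bounded by a fixed polynomial in $N$.

Write $G=\|\nabla\mathcal L\|$ and $\dot q=(q_{t+1}-q_t)/\eta$. Let $g=-J'=1-e^{-J}$, so that $J\le2g$ when $g\le1/2$. Inside expectations, $g$ means $g(yf)$. Thus $\dot\theta=\sum_L\mathbb E_L[gy\nabla f]$. With $\gamma_L=\mathbb E_L[yf]$, convexity gives
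$$\mathcal L_L\ge\log2-\gamma_L/2.\tag{1}$$

**Lemma A.1 (Descent).** *While the iterates obey the norm bound, $\eta G_t\le1$ and*
$$\mathcal L(\theta_t)-\mathcal L(\theta_{t+1})\ge\frac\eta2G_t^2,\qquad \sum_{t=s}^{s'-1}\eta G_t\le\sqrt{2\eta(s'-s)\big(\mathcal L(\theta_s)-\mathcal L(\theta_{s'})\big)}.\tag{2}$$
*Moreover, $G_t^2=O(\mathcal L(\theta_0)/\lambda)$ when $\eta t\ge\lambda$.*

*Proof.* We have
$$\nabla_uf=\sum_\ell\varphi_\ell e_\ell,\qquad \nabla_Wf=\frac1\lambda\sum_\ell\varphi_\ell(\langle u,e_\ell\rangle-f)e_\ell e_L^\top.\tag{3}$$
On the ball of radius $\lambda$, $\|\nabla f\|\le3$ and $\|\nabla^2f\|_{\rm op}\le3/\lambda$. Hence $G\le3N$, and the eigenvalues of $\nabla^2\mathcal L$ lie in $[-3N/\lambda,6N]$. Taylor's theorem and Cauchy–Schwarz give (2).

The eigenvalue bounds also give $G_{t+1}\le(1+3N\eta/\lambda)G_t$. Thus $G_t\le e^3G_s$ whenever $0\le\eta(t-s)\le\lambda/N$. Summing the first inequality of (2) over these $s$ proves the last claim. ∎

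Let $u^\perp=u-xz$ and $h=\|u^\perp\|+|x|\delta$. For a vector $b$ and a matrix $V$, define the following function on strings of length $L\ge2$:
$$\mathcal A(b,V)=\frac1L\sum_\ell\langle b,e_\ell\rangle+\frac1{2L}(e_1-e_2)^\top Ve_L .$$
The linear map $\mathcal A$ does not depend on $\lambda$, and $\mathcal A(z,0)=0$.

**Lemma A.2 (Expansion).** *For $L\ge2$, the output satisfies $f=O(h)$. The output, its directional derivatives, and the update of $x$ satisfy*
$$f=\mathcal A(u,xW/\lambda)+O(h\delta),\qquad Df[b,V]=\mathcal A(b,xV/\lambda)+O(\delta\|b\|+h\|V\|/\lambda),\tag{4}$$
$$\dot x=\tfrac12\mathbb E_1g+\sum_{L\ge2}\mathbb E_L[gy\,\mathcal A(0,W/\lambda)]+O(\delta^2).\tag{5}$$
*Furthermore,*
$$\gamma_L=O(\|u\|\delta),\qquad \mathbb E_L|f|\le2\mathcal L_L+\gamma_L\qquad(L\ge2),\tag{6}$$
$$h=O\Big(\max_{L\ge2}\mathbb E_L|f|+|x|\delta\Big),\qquad h=O(\mathcal L+|x|\delta),\qquad x\ge-O(\mathcal L+h).\tag{7}$$

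*Proof.* Write $f=\frac x2(\varphi_1-\varphi_2)+\sum_\ell\varphi_\ell\langle u^\perp,e_\ell\rangle$. Substituting
$$\varphi_\ell=\frac1L+O(\delta),\qquad \varphi_1-\varphi_2=\frac{(e_1-e_2)^\top We_L}{\lambda L}+O(\delta^2)$$
here and in (3) gives $f=O(h)$, (4) and (5).

Let $\bar u=\mathcal A(u,0)$, so that $f=\bar u+O(\|u\|\delta)$. The label is independent of each single letter, so $\mathbb E_L[y\bar u]=0$. Together with $J(m)\ge(|m|-m)/2$, this proves (6).

Next,
$$2N\,\mathbb E_N[w_\ell\bar u]=\langle u,E_\ell^{+}-E_\ell^{-}\rangle,\qquad 2L\,\mathbb E_L\bar u=\sum_{\ell\le L}\langle u,E_\ell^{+}+E_\ell^{-}\rangle\quad(L\ge2).$$
These quantities determine $u^\perp$ by taking differences. Hence $\|u^\perp\|=O(\max_{L\ge2}\mathbb E_L|f|+\|u\|\delta)$. Using (6) and absorbing the term $O(\|u^\perp\|\delta)$ gives both bounds on $h$. Finally, $\mathcal L_1\ge-\mathbb E_1f\ge-x/2-h$. ∎

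At a symmetric point, $f$ depends only on $L$ and $y$. For $L\ge2$, define $\beta_L,s_L,r_L,v_L$ by
$$f=\beta_L+y\gamma_L,\qquad g(yf)=s_L+yr_L,\qquad v_L=u_{\pi(L)}-\beta_L.$$
Since $g$ is strictly decreasing, $r_L$ and $\beta_L$ have opposite signs, and
$$|g(yf)-g(\gamma_L)|\le2|r_L|.\tag{8}$$
Let $Q_L=\mathbb E_L[(e_1-e_2)e_L^\top]$. It is orthogonal to every $A_{L'}$, and $1/2\le\|Q_L\|^2\le3/4$. Put $z_1=1/2$, $z_2=-1/2$, and $z_\ell=0$ for $\ell\ge3$.

**Lemma A.3 (Symmetric dynamics).** *Gradient steps preserve symmetry, even with different step sizes for $u$ and $W$. At a symmetric point there are numbers $d_L$ such that*
$$\gamma_L=d_Lv_L,\qquad d_L=\frac{\alpha_L}{2\lambda L}(1+O(\delta)),\qquad \dot\alpha_L=\frac{s_Lv_L}{2\lambda L}(1+O(\delta)),\tag{9}$$
$$-\nabla_W\mathcal L_L=\frac x{2\lambda L}\big(r_LQ_L+z_{\pi(L)}s_LA_L\big)+O(s_Lh/\lambda).\tag{10}$$
*With $F_\ell=\sum_{L:\pi(L)=\ell}s_Ld_L$, we also have*
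$$r_L=O(G+\delta),\qquad \frac{r_\ell-s_\ell d_\ell}{\ell}=F_{\ell+1}-F_\ell+O(G+\delta^2)\quad(2\le\ell<N).\tag{11}$$

*Proof.* The scalar coefficients in (3) depend on the string only through $y$. The label is independent of each letter, and of each pair $(w_\ell,w_L)$ with $\ell\ne\pi(L)$. Hence the gradient is symmetric.

The same independence gives $\mathbb E_L[y(e_1-e_2)e_L^\top]=z_{\pi(L)}A_L$. Now (10) follows from (4) and $gy=r_L+ys_L$.

Let $p^\pm$ be the attention weight of position $\pi=\pi(L)$ when $y=\pm1$, and let $\bar\varphi^L=\mathbb E_L\varphi$. The ratios between the other weights do not depend on $y$. Therefore
$$\varphi_\ell=\bar\varphi^L_\ell+yd_L(\mathbf 1_{\ell=\pi}-\bar\varphi^L_\ell),\qquad d_L=\frac{p^+-p^-}{2-p^+-p^-}.$$
This gives $\gamma_L=d_Lv_L$ and $u_\pi-f=(1-yd_L)v_L$. By the mean value theorem, $p^+-p^-=p(1-p)\alpha_L/\lambda$ for some $p=1/L+O(\delta)$. By (3), $\dot\alpha_L=\frac1{2\lambda}\mathbb E_L[g\varphi_\pi(u_\pi-f)]$. These facts prove (9).

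For $\ell\ge2$, the same decomposition gives
$$2\dot u_\ell=\sum_{L\ge\ell}(r_L-s_Ld_L)\bar\varphi_\ell^L+F_\ell .$$
The left side is $O(G)$, and the right side is $\sum_{L\ge\ell}r_L/L+O(\delta)$. Taking differences shows $r_L=O(G+\delta)$. Replacing $\bar\varphi_\ell^L$ by $1/L$ in the display therefore costs only $O(\delta(G+\delta))$. Taking differences again completes (11). ∎

## B Proofs for the Even Pairs Problem

We prove Theorem 4.1. Here $O$, $\lesssim$ and $\asymp$ hide constants that depend only on $B$ and $\varepsilon$, while $\tilde O$ also hides fixed powers of $N\log\lambda$. Choose $C_*$ and $\lambda_0$ so that each $\tilde O(1)$ below is at most $\lambda^{1/100}$.

Consider times $\eta t\le\lambda N\log^2\lambda$. By (2), $\sum\eta G=\tilde O(\sqrt\lambda)$. We may thus take $\delta=\tilde O(\lambda^{-1/2})$, and then $h$, $\beta_L$ and $\gamma_L$ are $\tilde O(1)$. Equations (5), (10) and (11) give
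$$\dot x=\tfrac12g(u_1)+\sum_{L\ge2}\frac{s_L\alpha_L}{4\lambda L}+\mathrm{err},\qquad \dot\alpha_L=\frac{s_Lx}{4\lambda L}+\mathrm{err},\tag{12}$$
where $\mathrm{err}=\tilde O(\delta(G+\delta)+h/\lambda)$. In particular, $\sum\eta|\mathrm{err}|=\tilde O(1)$. By (10), the part of $W$ orthogonal to the $A_L$ has speed bounded by the same error, so it stays $\tilde O(1)$.

### B.1 Phase 1

Let $\Lambda=\lambda^{1/10}$ and $\alpha=(\alpha_2,\dots,\alpha_N)$. Phase 1 ends at the first step $t_2$ with $\|(x,\alpha)\|\ge\Lambda$.

**Lemma B.1.** *Phase 1 lasts time $\eta t_2\asymp\lambda\log\lambda$, and $\gamma_L=o(1)$ throughout it. At its end, $x\asymp\Lambda$, $\|\alpha\|=x+\tilde O(1)$, and $\alpha_L\asymp x/L$ for every $L$.*

*Proof.* In this phase we may take $\rho=2\Lambda$, so $\gamma_L=\tilde O(\Lambda^2/\lambda)$. Since $|\gamma_L|\le1$, we have $|r_L|\gtrsim\min\{1,|\beta_L|\}$, and hence $\beta_L=\tilde O(|r_L|)$. By (7), (8) and (11),
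$$h+|s_L-\tfrac12|=\tilde O(G+\Lambda^2/\lambda).\tag{13}$$
Put $\kappa_L=1/(8L)$, $\nu=\|\kappa\|\in[1/16,1/8]$, and $\psi_\pm=x\pm\langle\kappa,\alpha\rangle/\nu$. Then (12) becomes
$$\dot\psi_\pm=\pm\frac\nu\lambda\psi_\pm+\tfrac12g(u_1)+\mathrm{err},\qquad \sum\eta|\mathrm{err}|=\tilde O\Big(\frac\Lambda{\sqrt\lambda}+\frac{\Lambda^3}\lambda\Big)=o(1).$$
The part of $\alpha$ orthogonal to $\kappa$ moves by $o(1)$.

Let $I_t$ be the sum of $\eta g(u_1)/2$ over the steps before $t$. Solving the recursions gives $-O(1)\le\psi_-\le I_t+O(1)$ throughout the phase. For $\eta t\le\lambda$, it also gives $I_t-O(1)\le\psi_+\le O(1+I_t)$.

Suppose $I_t$ stayed below a constant until time $\lambda$. Then the phase would last that long, with $x=O(1)$. By (13), $h\le1$ on at least half of these steps. On those steps $u_1\le x/2+h=O(1)$, which forces $I_t\gtrsim\lambda$, a contradiction. Hence $\psi_+\ge2$ at some step $t_1<t_2$ with $\eta t_1\le\lambda$. For the rest of the phase,
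$$\psi_+\ge(1+\eta\nu/\lambda)^{t-t_1},\qquad \psi_+\ge I_t-O(1).$$

It follows that $u_1\ge I_t/4-\tilde O(1)$. Once $I_t$ exceeds a suitable $\tilde O(1)$, we therefore have $g(u_1)\le\lambda^{-2}$. So $I_t=\tilde O(1)$ throughout, which gives $\psi_-=\tilde O(1)$ and $\psi_+\le\tilde O(1)e^{\nu\eta t/\lambda}$.

The two bounds on $\psi_+$ show $\eta t_2\asymp\lambda\log\lambda$. At $t_2$ we have $x\asymp\Lambda$ and $\alpha=x\kappa/\nu+\tilde O(1)$, as required. ∎

### B.2 Phase 2

**Reduction to the $\alpha_L$.** We claim that after $t_2$ each $\alpha_L$ increases and $x=\|\alpha\|+\tilde O(1)$. Suppose that so far each $\alpha_L$ has increased and $\|\alpha\|/2\le x\le2\|\alpha\|$. Then $v_L=x/2+\tilde O(1)>0$, so $\alpha_L$ increases again by (9). Also $g(u_1)\le\lambda^{-2}$.

The main terms of (12) cancel in $x\dot x-\langle\alpha,\dot\alpha\rangle$, and $\sum\eta^2G^2=\tilde O(1)$. Summing from $t_2$ gives $x^2-\|\alpha\|^2=\tilde O(\|\alpha\|)$, which closes the induction.

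Now rescale:
$$\xi=\eta t/\lambda,\qquad a_L=\alpha_L/\sqrt\lambda,\qquad a=\|\alpha\|/\sqrt\lambda,\qquad \Gamma_L=\frac{aa_L}{4L}.$$
Each $a_L$ changes by a factor $1+o(1)$ per step, so we may interpolate it linearly in $\xi$. Lemma A.1 gives $G=\tilde O(\lambda^{-1/2})$ in this phase. By (8), (9) and (11),
$$\frac{da_L}{d\xi}=(1+o(1))\frac{s_La}{4L},\qquad \gamma_L=(1+o(1))\Gamma_L,\qquad g(yf)=g(\gamma_L)+\tilde O(\lambda^{-1/2}).\tag{14}$$

**Proof of part 1.** Since $\gamma g(\gamma)\le1$ and $\gamma_L=\tilde O(1)$, we have $s_L\Gamma_L\lesssim\min\{1,\Gamma_L\}$. For any $j\ge1$, Cauchy–Schwarz on the terms $L>j$ gives
$$\frac{d(a^2)}{d\xi}\lesssim\sum_L\min\{1,\Gamma_L\}\lesssim j+\frac{a^2}{\sqrt j}.$$
For $a\ge1$, choosing $j=a^{4/3}$ yields $da/d\xi\lesssim a^{1/3}$. As $\xi\ge1$ in Phase 2, we obtain in turn
$$a\lesssim\xi^{3/2},\qquad a_L\lesssim\xi^{5/2}/L,\qquad \gamma_L\lesssim\xi^4/L^2.$$
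Together with Lemma B.1, this shows $\gamma_L\le\varepsilon$ whenever $\xi\le c(\log\lambda+\sqrt L)$, for small enough $c$. Now apply (1).

**Proof of part 2.** Fix $M\ge1$ with $g(M)\le\varepsilon/4$. Let $\xi_2=\eta t_2/\lambda$ and define the increasing functions
$$\tau=a(\xi_2)+\int_{\xi_2}^{\xi}a,\qquad k=\sqrt{a\tau}.$$
If $\Gamma_L\le2M$ at some time, then $s_L\gtrsim1$ at all earlier times of Phase 2, because $\Gamma_L$ increases. In that case (14) and Lemma B.1 give $a_L\gtrsim\tau/L$. Thus, for a constant $c_1>0$,
$$\Gamma_L\ge\min\{2M,\;c_1k^2/L^2\}.\tag{15}$$

Put $C_1=\sqrt{2M/c_1}$. While $k\le C_1N$,
$$a^4=16\sum_LL^2\Gamma_L^2\gtrsim\min\{k^4,k^3\}.$$
Here we use the term $L=2$ if $k\le2$, and the terms $2\le L\le\min\{k,N\}$ otherwise. Substituting $k^2=a\tau$ gives
$$\frac{d\tau}{d\xi}=a\gtrsim\min\{\tau,\tau^{3/5}\}.$$
Since $\tau(\xi_2)\ge\lambda^{-1/2}$, we reach $\tau\ge1$ by $\xi=O(\log\lambda)$, unless $k$ has already passed $C_1N$. After a further interval of length $\xi'$, subject to the same exception, $\tau\gtrsim\xi'^{\,5/2}$ and $k\gtrsim\tau^{4/5}\gtrsim\xi'^{\,2}$.

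Hence $k\ge C_1L$ by $\xi=O(\log\lambda+\sqrt L)$. From then on, (14) and (15) give $g(yf)\le\varepsilon/2$ for both labels. So $yf>0$ and $\mathcal L_L\le\varepsilon$. ∎

## C Proofs for the Parity Check Problem

Constants now depend on the task and on $\varepsilon$.

### C.1 Proof of Theorem 5.1

**Step 0: Reducing the initial loss.** Suppose $\|\theta\|\le\rho$ with $\rho\ge\sqrt\lambda$, and let $u^\circ=\max\{x,0\}z$. By Lemma A.2,
$$\mathcal L(u^\circ,W)=O(\rho\delta),\qquad \|u-u^\circ\|=O(\mathcal L+\rho\delta).$$
Convexity in $u$ gives $\mathcal L-\mathcal L(u^\circ,W)\le G\|u-u^\circ\|$. Hence $G\gtrsim1$ whenever $\mathcal L\ge C_0\rho\delta$, with constants independent of $\rho$.

By (2), such steps have total length $O(\mathcal L(\theta_0))=O(R)$. Taking $\rho$ to be a large multiple of $R$ shows that the norm stays $O(R)$ until the loss is $O(R^2/\lambda)$. Before that moment the loss exceeds $\log\lambda$, so the first claim of the theorem is trivial. Restarting the clock, we may assume
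$$\|\theta_0\|=O(R),\qquad \mathcal L(\theta_0)=O(R^2/\lambda).$$
No restart is needed if $\mathcal L(\theta_0)\le\log\lambda$.

Now set $\rho=KR$ and $\mu=\rho\delta^2=K^3R^3/\lambda^2=o(1)$, for a constant $K$ to be chosen. All implied constants in Steps 1–4 are independent of $K$, once $\lambda$ is large in terms of $K$. Assume that
$$\eta t\le R^2/\mu=\lambda^2/(K^3R),\qquad \|\theta_s\|\le\rho\ \text{ for all }s\le t.$$
We will show $\|\theta_t\|=O(R)$. Each step has length at most $1$, so a large $K$ then closes the induction. The theorem follows from Step 1.

**Step 1: Hard lengths are at chance.** By (7), $h=O(\rho\delta)$, so the first error in (4) is $O(\mu)$. On a hard length, $y$ is independent of each single letter, of $(w_1,w_L)$, and of $(w_2,w_L)$. Hence $\mathbb E_L[y\mathcal A(b,V)]=0$ for all $b,V$. Therefore
$$\gamma_L=O(\mu),\qquad \mathcal L_L\ge\log2-O(\mu).$$
In particular, the excess loss $\mathcal E=\mathcal L-H\log2$ is at least $-O(\mu)$.

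**Step 2: A gradient inequality.** Suppose $x\ge R$, and put $S=1+\mathcal L$. By (6) and Step 1, $f=O(S)$ on hard lengths. The restriction of $\mathcal A$ to those lengths is a fixed linear map, so it has a bounded right inverse on its range. By (4), there is $(b,V)$ of norm $O(S)$ with
$$\mathcal A(b,V)=-f+O(\mu)\quad\text{on hard lengths}.$$

Add $Mz$ to $b$ and $M\sum_{L\text{ easy}}z_{\pi(L)}A_L$ to $V$. This changes nothing on hard lengths. It raises $y\mathcal A(b,V)$ by $M/(8L)$ on each easy length, and $\langle b,e_1\rangle$ by $M/2$. Choose $M=O(S)$ so that all these quantities are at least $S$.

The direction $\Delta=(b,\lambda V/x)$ has norm $O(S\lambda/R)$. Its derivative error in (4) is $O(SK\delta)$, which is $O(S\mu)$ because $\mu\ge K^2\delta$. Hence
$$-\langle\nabla\mathcal L,\Delta\rangle\ge\sum_{L\text{ not hard}}S\,\mathbb E_Lg-\sum_{L\text{ hard}}\mathbb E_L[g\,yf]-O(S\mu).$$
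In the first sum, $Sg\ge SJ/(1+J)\ge2^{-N}J$. In the second, convexity gives $-mg(m)\ge J(m)-\log2$. Using Step 1, the right side is at least $2^{-N}\mathcal E-O(S\mu)$. So there is a constant $C_1$ such that
$$G\gtrsim\frac R\lambda\min\{1,\mathcal E\}\qquad\text{whenever }x\ge R\text{ and }\mathcal E\ge C_1\mu.\tag{16}$$

**Step 3: Bounding $x$.** Consider the steps $s<t$ with $x_s\ge R$ and $\mathcal E_{s+1}\ge C_1\mu$. By (2) and (16), their total length is at most a constant times
$$\frac\lambda R\sum_s\frac{\mathcal E_s-\mathcal E_{s+1}}{\min\{1,\mathcal E_s\}}\lesssim\frac\lambda R\Big(\frac{R^2}\lambda+\log\frac1\mu\Big)\lesssim R.$$
The last inequality uses $\mu\ge\lambda^{-1/2}$ and $R^2\ge\lambda\log\lambda$.

At most one step crosses the level $C_1\mu$. Below that level the loss can drop by only $O(\mu)$, so by (2) the remaining steps have total length $O(\sqrt{\eta t\mu})=O(R)$. The steps taken while $x\ge R$ thus have total length $O(R)$, and $x_t\le O(R)$.

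**Step 4: Bounding $W$.** By (7), $x\ge-\zeta$ throughout, for some $\zeta=O(\rho\delta)=o(R)$. Let $\Sigma=O(\delta)$ be the sum over $L\ge2$ in (5). Equations (4) and (5) give
$$\langle W,\dot W\rangle=x\Sigma+O(\mu),\qquad \dot x\ge\Sigma-O(\delta^2).$$
Since $x+\zeta\ge0$ and $\zeta\Sigma=O(\mu)$, we get $\langle W,\dot W\rangle\le(x+\zeta)\dot x+O(\mu)$. Summing,
$$\|W_t\|^2\le\|W_0\|^2+(x_t+\zeta)^2+O(\eta t\mu)+\sum_{s<t}\eta^2G_s^2=O(R^2).$$
Finally, $\|u^\perp\|\le h=o(R)$. Hence $\|\theta_t\|=O(R)$. ∎

### C.2 Proof of Theorem 5.3

Initially $f=\frac R2(\varphi_1-\varphi_2)$ for $L\ge2$. This is zero on hard lengths and has the sign of $y$ on easy ones. Strings of length one have positive output, so $\mathcal L(\theta_0)\le N\log2$.

We consider times $\eta t\le\lambda^{3/2}$. By (2), we may take $\rho\asymp\lambda^{3/4}$, so that $\delta^2\asymp\lambda^{-1/2}$. Let $t_1=\lceil\lambda/\eta\rceil$. Then $\|\theta_{t_1}-\theta_0\|=O(\sqrt\lambda)=o(R)$. From $t_1$ on, Lemmas A.1 and A.3 give $G=O(\delta^2)$ and $r_L=O(\delta)$.

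Define
$$\sigma_\ell=(-1)^{\ell+1},\qquad a_L=\sigma_{\pi(L)}\alpha_L,\qquad \omega_j=\langle W,Q_j\rangle,\qquad D=\sqrt\lambda\log^{3/2}\lambda=o(R).$$
Introduce a clock $\tau$ that starts at zero at $t_1$ and advances by $\Delta\tau=\eta x/\lambda^2$ per step. We prove by induction that, while $\eta t\le\lambda^{3/2}$ and $\tau\le\log^{5/4}\lambda$,
$$x\ge R/2,\qquad a_L\ge R/2\quad(2\le L\le N).\tag{17}$$
Assume (17) up to the current step. Then $h=O(x\delta)$ by (7).

**Step 1: Easy lengths.** Here $\sigma_{\pi(L)}v_L=x/2+O(h)>0$. By (9), $a_L$ increases and $\gamma_L\gtrsim R^2/\lambda\ge\log^4\lambda$. By (8), $s_L=O(\delta)$. Hence both margins are positive and $s_Ld_L=O(\delta^2)$. The margin at length one is also positive.

The lengths $2\le j\le n$ are easy, and (17) gives $\sigma_\ell F_\ell\ge0$ for every $\ell$. Thus (11) becomes
$$-\sigma_jr_j=j\big(|F_j|+|F_{j+1}|\big)+O(\delta^2).\tag{18}$$
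Taking the inner product of (10) with $Q_j$ gives
$$-\sigma_j\,\Delta\omega_j\ge\Big[\frac\lambda4\big(|F_j|+|F_{j+1}|\big)-O(\sqrt\lambda)\Big]\Delta\tau.\tag{19}$$

**Step 2: Hard lengths.** Call a hard length $L$ *active* when $s_L\ge\varepsilon/(4N)$. If it is inactive, both margins are positive. Then $\gamma_L>0$, and $a_L$ increases by (9).

Let $\tau_L$ and $P_L$ be the sums of $\Delta\tau$ and of $a_L\Delta\tau$ over the past active steps of $L$, starting at $t_1$. Both have increments $o(1)$. Put $\ell=\pi(L)$, so $3\le\ell\le n$. In an active step, $\lambda|F_\ell|\asymp a_L$. Since $\omega_j=O(\sqrt\lambda)$ at $t_1$, summing (19) gives
$$-\sigma_j\omega_j\ge cP_L-O(\sqrt\lambda(1+\tau))\qquad(j=\ell-1,\ell).\tag{20}$$

Now suppose $L$ is active. Then $|F_\ell|\gg\delta^2$, so (18) gives $\sigma_jr_j<0$, and hence $\sigma_j\beta_j>0$, for $j=\ell-1,\ell$. Averaging (4) at these two lengths and subtracting yields
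$$u_\ell=\ell\beta_\ell-(\ell-1)\beta_{\ell-1}-\frac x{2\lambda}(\omega_\ell-\omega_{\ell-1})+O(x\delta^2).$$
After multiplication by $\sigma_\ell$, the two terms containing $\beta$ are positive, and (20) bounds the two terms containing $\omega$.

Both margins at length $L$ are bounded above, because $s_L\pm r_L\gtrsim1$. They are bounded below because the loss is bounded. Hence $\beta_L=O(|r_L|)=O(\delta)$. Altogether, in an active step,
$$\sigma_\ell v_L\ge c\,\frac x\lambda\,(P_L-D).$$
By (9), there are step-dependent factors $c',c''\asymp1$ with
$$\Delta a_L\ge c'(P_L-D)\Delta\tau,\qquad \eta s_L\gamma_L\ge c''(P_L-D)\Delta P_L.\tag{21}$$

**Step 3: Closing the induction.** The active steps with $P_L\le2D$ use clock time $O(D/R)$. By (21), they lower $a_L$ by at most $O(D^2/R)=o(R)$, and no other step lowers it. So $a_L\ge R-o(R)$.

Since $f$ is linear in $u$,
$$\Delta\|u\|^2\ge2\eta\sum_L\mathbb E_L[g\,yf].$$
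Lengths with positive margins contribute nonnegatively. An active length contributes $s_L\gamma_L+r_L\beta_L=s_L\gamma_L+O(\delta^2)$. The errors total $O(\lambda^{3/2}\delta^2)=O(\lambda)$. Summing (21) therefore gives
$$\|u\|^2\ge R^2+c\sum_{L\text{ hard}}P_L^2-o(R^2).$$
By (7), $|x|=(1-o(1))\|u\|$. As $x$ changes by at most $1$ per step, it remains positive. This proves (17) at the next step, together with
$$x\gtrsim R+\max_LP_L.\tag{22}$$

**Step 4: Elapsed time.** Once $\tau_L\ge1$, we have $P_L\ge R/2>2D$. In later active steps, $\Delta P_L=a_L\Delta\tau$ and $\Delta a_L\gtrsim P_L\Delta\tau$. Neither quantity decreases in inactive steps. Thus $\min\{a_L,P_L\}\gtrsim Re^{c\tau_L}$ for $\tau_L\ge1$.

If no length is active, then $\mathcal L\le\varepsilon/2+o(1)$. So, as long as $\mathcal L>\varepsilon$, some length is active at each step, and $\max_L\tau_L\ge\tau/N$. By (22),
$$x\gtrsim Re^{c\tau/N}.$$
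Since $x=O(\lambda^{3/4})$, this forces $\tau=O(\log\lambda)$. It also gives
$$\eta(t-t_1)=\sum\frac{\lambda^2\Delta\tau}x=O(\lambda^2/R).$$
Neither restriction imposed before (17) is therefore reached while $\mathcal L>\varepsilon$. As $\eta t_1=O(\lambda)$, the loss reaches $\varepsilon$ in time $O(\lambda^2/R)$. ∎

### C.3 Proof of Proposition 5.4

The initial point has norm $O(R)$, so the lower bound is a case of Theorem 5.1.

For the upper bound, note that Lemma A.1, preservation of symmetry, (6) and (9) remain valid when lengths are removed from the objective. Initially $f=0$ at every length $L\ge n$, so the CoT loss is $n\log2$.

While the iterate is within distance $R/4$ of its start, $|u_{\pi(L)}|\ge3R/4$ for all $L\ge n$. By (6), $\beta_L=O(1+R^2/\lambda)=o(R)$, so $|v_L|\ge R/2$. If the CoT loss exceeds $\varepsilon$, some $s_L$ is bounded below by a constant, and (9) gives $G\gtrsim R/\lambda$.

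By (2), such steps have total length $O(\lambda/R)=o(R)$, so the iterate does not leave this ball before the loss reaches $\varepsilon$. Their total duration is $O(\lambda^2/R^2)=O(\lambda/\log\lambda)$. ∎
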